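# The Number of Limiting Local Maxima in Local Polynomial Modal Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Local polynomial modal regression maximizes a nonconcave kernel objective, and Yao and Xiang (2016) proved that one of its local maximizers is consistent. We determine how many local maximizers the large-sample limit of this objective can have when the predictor is scalar and the error density is smooth with $k$ modes and nondegenerate critical points. For the Epanechnikov kernel, the largest possible number is $k$ for local constant fitting and exactly $k^2$ for local linear fitting. For every degree $p\ge2$, there is no finite bound, even when $k=2$. The last statement holds for every bounded symmetric kernel with support $[-1,1]$ that is continuous and positive near zero. Under standard bandwidth conditions, the spurious maxima that we construct also appear in the sample and trap the modal EM algorithm. For one normal mixture, all but a fraction $8/(k-1)$ of uniformly drawn starting lines stay away from every modal fit. We also give counts for varying coefficient modal regression with certain discrete designs.

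*Some key words:* EM algorithm; Epanechnikov kernel; Local polynomial regression; Modal regression; Spurious local maximum.

## 1. Introduction

Suppose $(x_i,y_i)$, $i=1,\ldots,n$, is a random sample and $m(x)$ is the mode of the conditional density of the response. Yao and Xiang (2016) estimate $m(x_0)$ by fitting a local polynomial of degree $p$ that maximizes a kernel estimate of the residual density at zero. Their Theorems 2.1–2.3 show that *some* local maximizer is consistent and asymptotically normal. They compute the fit with an EM algorithm and advise running it from several starting values.

It is natural to ask how far this existence statement can be improved. The best outcome would be that, in large samples, every local maximizer estimates a local mode of the conditional density. For local constant fitting (Einbeck and Tutz, 2006), a result of this kind is due to Chen, Genovese, Tibshirani and Wasserman (2016). Failing that, one would like to bound the number of local maximizers in terms of the number $k$ of modes. A polynomial of degree $p$ is fixed by $p+1$ values, which suggests $k^{p+1}$.

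In this article, we settle the question for the Epanechnikov kernel, the usual choice in local polynomial fitting (Fan and Gijbels, 1996). The largest number of local maximizers of the limiting objective is as follows.

| | $p=0$ | $p=1$ | $p\ge2$ |
|---|---|---|---|
| $k=1$ | $1$ | $1$ | $1$ |
| $k\ge2$ | $k$ | $k^2$ | unbounded |

The first row and the first column are elementary, and the other two entries are our main results. The guess $k^{p+1}$ is exactly right for local linear fitting and fails completely from degree two onward. That failure is shared by all the usual compactly supported kernels.

Several earlier works are related. Stewart (1997) observed that robust regression can produce fits that bridge two structures in the data. Yao, Lindsay and Li (2012) and Yamasaki and Tanaka (2019) proved ascent and convergence properties of modal regression algorithms, but did not count the possible limits. Mei, Bai and Montanari (2018) gave conditions under which a nonconvex robust regression risk has a single stationary point. Hall, Minnotte and Zhang (2004) studied the modes of density estimates with compactly supported kernels. Counting problems of a similar flavor arise for normal mixture densities (Améndola, Engström and Haase, 2020; Nguyen, 2026), and Jin et al. (2016) found bad local maxima of the normal mixture likelihood. We know of no earlier bound in terms of $k$ for local polynomial modal regression with $p\ge1$ and $k\ge2$.

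Section 2 describes the model and the algorithm and states the main results. Section 3 treats varying coefficient models, Section 4 gives three examples, and Section 5 contains some discussion. Technical conditions and proofs of the theorems are in the Appendix.

## 2. Nonparametric Modal Regression

### 2.1. Model introduction

Let $y=m(x)+\epsilon$, where the scalar $x$ has density $f$ and the conditional density $g(t\mid x)$ of $\epsilon$ is maximized at $t=0$. Fix $x_0$ and write $g=g(\cdot\mid x_0)$. The objective of Yao and Xiang (2016) is
$$
\frac1n\sum_{i=1}^nK_{h_1}(x_i-x_0)\,\phi_{h_2}\Big\{y_i-\sum_{j=0}^p\beta_j(x_i-x_0)^j\Big\}.\tag{2.1}
$$
Here $K$ is a kernel, $\phi$ is the standard normal density, $K_h=h^{-1}K(\cdot/h)$ and $\phi_h=h^{-1}\phi(\cdot/h)$.

We use the rescaled parameter and polynomial
$$
\theta=\{\beta_0-m(x_0),\,h_1\beta_1,\ldots,h_1^p\beta_p\}^T,\qquad P_\theta(u)=\theta^Tz(u),\qquad z(u)=(1,u,\ldots,u^p)^T.
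$$
The consistent local maximizer has $\theta\to0$. Let $Q_n(\theta)$ be (2.1) divided by $f(x_0)$. Lemma A.2 shows that its limit is
$$
Q(\theta)=\int K(u)\,g\{P_\theta(u)\}\,du.\tag{2.2}
$$

Let $\mathcal G_k$ be the class of smooth positive densities $g$ such that

- the derivatives of $g$ up to order four are bounded;
- $g'$ has exactly $2k-1$ zeros, all simple;
- $g$ has a unique global maximizer.

Each $g\in\mathcal G_k$ has $k$ modes. Once its highest mode is shifted to zero, it satisfies the assumptions that Yao and Xiang place on the error density. A shift of $g$ only shifts the intercept in (2.2), so we ignore it in our constructions. Define
$$
N_p(k)=\sup_{g\in\mathcal G_k}\#\{\text{local maximizers of }Q\}.
$$

A local maximizer with constant $P_\theta$ lies at a mode of $g$. We call a local maximizer *spurious* if $P_\theta$ is not constant, and *nondegenerate* if its Hessian is negative definite. At a spurious maximizer, some fitted derivative of order $j\ge1$ has size $h_1^{-j}$.

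To transfer the counts to the sample, we prove our upper bounds for the larger set
$$
\mathcal S=\{\theta:\nabla Q(\theta)=0,\ \nabla^2Q(\theta)\preceq0\},
$$
and our lower bounds by constructing traps. A *trap* is a bounded open set $O$ with $\max_{\bar O}Q>\max_{\partial O}Q$. It contains a local maximizer and remains a trap under uniformly small perturbations of $Q$. Every strict local maximizer lies in arbitrarily small traps. A trap is *spurious* if its closure contains no constant polynomial.

### 2.2. Computation algorithm

Put $u_i=(x_i-x_0)/h_1$ and $e_i(\theta)=y_i-m(x_0)-P_\theta(u_i)$. The modal EM algorithm alternates two steps.

*E-step.* Compute the weights $w_i(\theta)=K_{h_1}(x_i-x_0)\phi_{h_2}\{e_i(\theta)\}$.

*M-step.* Replace $\theta$ by the weighted least squares fit $\theta^+$.

Since $\phi_h'(t)=-t\phi_h(t)/h^2$, the update is
$$
\theta^+=\theta+h_2^2A_n(\theta)^{-1}\nabla Q_n(\theta),\qquad A_n(\theta)=\frac1{nf(x_0)}\sum_{i=1}^nw_i(\theta)z(u_i)z(u_i)^T.\tag{2.3}
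$$
Jensen's inequality gives the ascent property $Q_n(\theta^+)\ge Q_n(\theta)$ (Yao, Lindsay and Li, 2012).

### 2.3. Theoretical properties

We first give the exact count for the Epanechnikov kernel $K(u)=\frac34(1-u^2)_+$.

**Theorem 2.1.** *For the Epanechnikov kernel,*
$$
N_p(1)=1,\qquad N_0(k)=k,\qquad N_1(k)=k^2,\qquad N_p(k)=\infty\quad(p\ge2,\ k\ge2).
$$
*In the three finite cases, the same number bounds $|\mathcal S|$. For $p=1$, there is a normal mixture in $\mathcal G_k$, with means $1,\ldots,k$ and a common variance, for which $\mathcal S$ consists of $k^2$ nondegenerate local maximizers.*

The proof labels each local maximizer by the first and the last sufficiently high mode that the fitted line crosses within the kernel window. It then shows that no label occurs twice.

The infinite case is part of a more general result. Condition (C1) in the Appendix is Yao and Xiang's kernel condition, together with boundedness, and continuity and positivity near zero.

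**Theorem 2.2.** *Let $K$ satisfy (C1) and let $k\ge2$.*

*(i) For every $p\ge1$, there is a $g\in\mathcal G_k$ for which $Q$ has a nondegenerate spurious local maximizer.*

*(ii) For every $p\ge2$ and every $N$, there is a $g\in\mathcal G_k$ for which $Q$ has $N$ disjoint spurious traps.*

The change at $p=2$ comes from turning points. A polynomial spends a long time near its value at a turning point, so $Q$ magnifies small ripples of $g$ at that value. Ripples that are too small to create modes of $g$ can therefore create maxima of $Q$.

The next theorem carries these results to the sample objective and to the algorithm.

**Theorem 2.3.** *Assume (C1)–(C4) and fix $\eta>0$.*

*(i) The largest distance to $\mathcal S$ from a local maximizer of $Q_n$ with $Q_n\ge\eta$ tends to zero in probability. If $\mathcal S$ consists of finitely many nondegenerate points and $\eta<\min_{\mathcal S}Q$, there are exactly $|\mathcal S|$ such maximizers with probability tending to one.*

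*(ii) Each trap contains a local maximizer of $Q_n$ with probability tending to one.*

*(iii) Let $E\subset\mathbb R^{p+1}$ satisfy $\sup_{\partial E}Q<\eta$. With probability tending to one, no EM sequence started in $E\cap\{Q\ge\eta\}$ ever leaves $E$.*

For $k=1$, the existence statement of Yao and Xiang thus improves to uniqueness above any small fixed level. For the mixture in Theorem 2.1, the local linear objective has exactly $k^2$ local maximizers above such a level, and $k^2-k$ of them are spurious. By part (iii), each trap holds the EM sequences from an open set of starting values that does not shrink with $n$. The next result shows that almost all starting lines can be lost.

**Theorem 2.4.** *Let $p=1$, let $K$ be the Epanechnikov kernel, and let $k\ge10$. The mixture in Theorem 2.1 can be chosen so that the following holds under (C2)–(C4). Let $I$ be the interval spanned by the component means of the response at $x_0$. Draw $R$ starting lines, choosing their values at $x_0-h_1$ and $x_0+h_1$ independently and uniformly from $I$. The probability that any iterate of any of the $R$ runs has $|\beta_1|<1/(2h_1)$ is at most*
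$$
\frac{8R}{k-1}+o(1).
$$

A fit that converges to any of the $k$ constant maximizers has $h_1\beta_1\to0$. With these starting values, one therefore needs at least of order $k$ runs to find even one of them.

## 3. Nonparametric Varying Coefficient Modal Regression

Now let $y=\mathbf x^T\boldsymbol\gamma(U)+\epsilon$, where $U$ is a scalar index and $\mathbf x\in\mathbb R^d$ has first component one. We assume that $\mathbf x$, $U$ and $\epsilon$ are independent, that $\epsilon$ has density $g\in\mathcal G_k$, that $\mathbf x$ is bounded, and that $E(\mathbf x\mathbf x^T)$ is nonsingular.

Yao and Xiang fit each coefficient by a local linear function of $U$. After centering and rescaling as in Section 2.1, the limit of their objective is
$$
Q^*(\mathbf a,\mathbf b)=E\,Q(\mathbf x^T\mathbf a,\mathbf x^T\mathbf b),\qquad \mathbf a,\mathbf b\in\mathbb R^d,
$$
where $Q$ is (2.2) with $p=1$. For a given law of $\mathbf x$, let $N^*(k)$ be the supremum over $\mathcal G_k$ of the number of local maximizers of $Q^*$.

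**Theorem 3.1.** *For the Epanechnikov kernel and the model above:*

*(i) $N^*(k)\ge k^2$ for every design.*

*(ii) If $\mathbf x$ takes exactly $d$ values, then $N^*(k)=k^{2d}$.*

*(iii) If $d=2$ and $\mathbf x$ takes finitely many values, but at least three, then $N^*(k)=\infty$ for every $k\ge2$.*

All the maximizers constructed in the proof are strict. The proof of Lemma A.2 applies with $z(u_i)$ replaced by $(1,u_i)^T\otimes\mathbf x_i$. Hence, under (C4) and the analogue of (C2) for $U$ and $\boldsymbol\gamma$, each of these maximizers yields a local maximizer of the sample objective with probability tending to one.

## 4. Examples

For $p=1$, we write $P_\theta(u)=a+bu$.

**Example 1.** *A modal fit that targets the mean.* Take the Epanechnikov kernel and the mixture $wN(0,\tau^2)+(1-w)N(1,\tau^2)$ with $1/2<w<3/4$. The inequality $w<3/4$ says that the interval with center $1-w$ and half-width $\{3w(1-w)\}^{1/2}$ contains $0$ and $1$ in its interior. By (A.4) below and Theorem 2.1, $Q$ has exactly four local maximizers when $\tau$ is small. Two are the modes. As $\tau\to0$, the other two tend to
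$$
a=1-w,\qquad b=\pm\{3w(1-w)\}^{1/2}.
$$
Their limiting intercept is the mean of the mixture, where the density tends to zero.

**Example 2.** *The bound $k^2$ depends on the kernel.* For the triangular kernel $K(u)=(1-|u|)_+$ and $b>0$,
$$
Q(a,b)=b^{-2}\{\Gamma(a+b)-2\Gamma(a)+\Gamma(a-b)\},\qquad\Gamma''=g.
$$
Let $\zeta\ge0$ be smooth and supported in $(0.1,0.2)$, with zeros $a_1,\ldots,a_N$ at which $\zeta''>0$. On $[-0.95,1.25]$, take $g(t)$ proportional to $2-\cos(2\pi t)+\varepsilon\zeta''(t)$. For small $\varepsilon>0$, this extends to a member of $\mathcal G_3$ whose highest mode lies to the right of $1.25$. Near $(a_i,1)$, the function $Q$ is proportional to
$$
2-\frac1{b^2}\Big[\frac{\cos(2\pi a)\{1-\cos(2\pi b)\}}{2\pi^2}+2\varepsilon\zeta(a)\Big].
$$
Each $(a_i,1)$ is a strict local maximizer, so $N_1(3)=\infty$ for this kernel.

**Example 3.** *Compact support cannot be dropped from Theorem 2.2.* For $K=\phi$, we have $N_p(k)=k$ for every $p$. This follows from the known absence of extrema in Gaussian scale space (see Kuijper, Florack and Viergever, 2003).

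Suppose that a nonconstant $P$ were a local maximizer. The polynomials $P(a+\sqrt s\,u)$ have degree at most $p$, so
$$
V(a,s)=\int\phi(u)\,g\{P(a+\sqrt s\,u)\}\,du
$$
would have a local maximum at $(0,1)$. Since $V_s=V_{aa}/2$, the strong maximum principle makes $V(\cdot,1)$ constant near zero, and analyticity makes it constant everywhere. But $V(\cdot,1)$ is positive and vanishes at infinity. The only local maximizers are therefore the $k$ constants at the modes.

## 5. Concluding Remarks

For multimodal errors and kernels satisfying (C1), the theory of Yao and Xiang (2016) cannot be strengthened to say that every local maximizer estimates a conditional mode when $p\ge1$. With the Epanechnikov kernel, local linear fitting adds at most $k^2-k$ spurious limiting maxima, and this is sharp. For higher degrees, the number of modes gives no bound at all. The global maximizer remains consistent, because $Q$ has its unique global maximum at zero.

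Two restrictions should be kept in mind. The densities in Theorem 2.2(ii) depend on $N$, their traps lie close together, and their second derivatives are not bounded uniformly in $N$. Also, Theorem 2.3(i) says nothing about sample maxima whose height tends to zero. We do not know the value of $N_1(k)$ for the biweight or triweight kernel.

## Appendix

**Technical Conditions:**

(C1) $K$ is a bounded symmetric probability density with support $[-1,1]$, and is continuous and positive near zero.

(C2) $f$ and $m$ are continuous at $x_0$, and $f(x_0)>0$.

(C3) $g\in\mathcal G_k$, each $g(\cdot\mid x)$ is twice continuously differentiable, and $\sup_t|g^{(v)}(t\mid x)-g^{(v)}(t)|\to0$ as $x\to x_0$, for $v=0,1,2$.

(C4) $h_1\to0$, $h_2\to0$ and $nh_1h_2^5/\log n\to\infty$.

Condition (C3) holds when the error is independent of $x$ with density in $\mathcal G_k$. Condition (C4) holds for Yao and Xiang's optimal bandwidths, which are of order $n^{-1/8}$.

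### Proof of Theorem 2.1

At a constant polynomial $P\equiv t$, we have $\nabla Q=g'(t)\int Kz$ and $\nabla^2Q=g''(t)\int Kzz^T$. The constant members of $\mathcal S$ are therefore exactly the modes $t_1<\cdots<t_k$, and they are nondegenerate. This gives $N_0(k)=k$.

If $k=1$, the derivative of $Q$ at $P$ in the direction $P-t_1$ is $\int K(P-t_1)g'(P)$. This is negative unless $P\equiv t_1$, so $N_p(1)=1$. The same radial argument appears in Mei, Bai and Montanari (2018).

The infinite case is Theorem 2.2(ii). It remains to treat $p=1$. Since $Q(a,b)=Q(a,-b)$, we count the points with $b>0$.

*Step 1: a description of $\mathcal S$.* Use the coordinates $l=a-b$ and $r=a+b$, and call $[l,r]$ the range of the line. Then
$$
Q=\frac6{(r-l)^3}\int_l^r(t-l)(r-t)g(t)\,dt.\tag{A.1}
$$
Fix a stationary point, let $\lambda$ be the value of $Q$ there, and put
$$
H(l,r)=\frac{(r-l)^3}6(Q-\lambda)=\int_l^r(t-l)(r-t)\{g(t)-\lambda\}\,dt.
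$$
At this point, $H$ and its gradient vanish, and $\nabla^2H$ is a positive multiple of $\nabla^2Q$. We have
$$
H_l=-\int_l^r(r-t)(g-\lambda)\,dt,\qquad H_r=\int_l^r(t-l)(g-\lambda)\,dt.
$$
The functions $r-t$, $t-l$ and $(t-l)(r-t)$ span the quadratics. Hence
$$
\int_l^r\{g(t)-\lambda\}\,q(t)\,dt=0\quad\text{for every polynomial $q$ of degree at most two.}\tag{A.2}
$$
Differentiating again and using (A.2),
$$
H_{ll}=(r-l)\{g(l)-\lambda\},\qquad H_{rr}=(r-l)\{g(r)-\lambda\},\qquad H_{lr}=-\int_l^r(g-\lambda)\,dt=0.\tag{A.3}
$$
Thus a point of $\mathcal S$ satisfies (A.2), $g(l)\le\lambda$ and $g(r)\le\lambda$.

*Step 2: labels.* The density $g$ is not constant on any interval, so (A.2) forces $g-\lambda$ to change sign at least three times in $(l,r)$. The set $\{t\in(l,r):g(t)>\lambda\}$ therefore has at least two components. Since $g(l),g(r)\le\lambda$, we have $g=\lambda$ at both ends of each component, so each component contains a mode.

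Let $t_i$ and $t_j$ be the first and last modes in $(l,r)$ at which $g>\lambda$. Then $i<j$, and we give the point the label $(i,j)$. If $\alpha$ is the left end of the first component, then
$$
g\le\lambda\ \text{ on }[l,\alpha],\qquad g>\lambda\ \text{ on }(\alpha,t_i].
$$

*Step 3: no label occurs twice.* We use a sign-change comparison of the kind familiar from Karlin and Studden (1966). Suppose that $(l,r,\lambda)$ and $(l',r',\lambda')$ both have label $(i,j)$, with $\lambda\le\lambda'$. Define
$$
D=(g-\lambda)1_{[l,r]}-(g-\lambda')1_{[l',r']}.
$$
By (A.2), $D$ is orthogonal to all quadratics. On the intersection of the two ranges, which contains $[t_i,t_j]$, we have $D=\lambda'-\lambda\ge0$.

We claim that there is an $s_1<t_i$ with $D\le0$ on $(-\infty,s_1)$ and $D\ge0$ on $(s_1,t_i]$.

- If $l\le l'$, then $D=g-\lambda$ on $[l,l')$, and $s_1=\min(\alpha,l')$ works.
- If $l'<l$, let $\alpha'$ be the analogue of $\alpha$ for the second point. We have $g(l)\le\lambda\le\lambda'$, while $g>\lambda'$ on $(\alpha',t_i]$. Hence $l\le\alpha'$, so $D=\lambda'-g\ge0$ on $[l',l)$, and $s_1=l'$ works.

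By symmetry, there is an $s_2>t_j$ with $D\ge0$ on $[t_j,s_2)$ and $D\le0$ on $(s_2,\infty)$. The function $D(t)(t-s_1)(s_2-t)$ is then nonnegative and has integral zero. So $D=0$ almost everywhere. It follows that $\lambda=\lambda'$ and, since $g$ is not constant on any interval, that the two ranges coincide.

There are $\binom k2$ labels and two signs of $b$. Therefore
$$
|\mathcal S|\le k+2\binom k2=k^2.
$$

*Step 4: the bound is attained.* Let $Q_0$ be (A.1) with $g(t)\,dt$ replaced by a distribution on finitely many points. Suppose that no atom is an endpoint of the range. If the atoms inside the range have total mass $W$, conditional mean $\mu$ and conditional variance $\sigma^2>0$, then
$$
Q_0(a,b)=\frac{3W}{4b}\Big\{1-\frac{\sigma^2+(a-\mu)^2}{b^2}\Big\}.\tag{A.4}
$$
The right side has a strict maximum at $(\mu,\sqrt3\,\sigma)$.

Take the uniform distribution on $\{1,\ldots,k\}$ and a block $i,\ldots,j$ of $M\ge2$ consecutive atoms. For this block,
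$$
\mu=\frac{i+j}2,\qquad \frac{M-1}2<\sqrt3\,\sigma=\frac{\sqrt{M^2-1}}2<\frac{M+1}2.
$$
The maximizer thus has $i-1<l<i$ and $j<r<j+1$, so its range contains exactly that block. Hence $Q_0$ has $\binom k2$ strict local maximizers with $b>1/2$.

Now let $g$ be the density of $\sum_iw_iN(i,\tau^2)$. Choose $w_1>w_2=\cdots=w_k$ close to $1/k$, and then choose $\tau$ small. The density has a mode near each of $1,\ldots,k$, and the first is the highest. Up to a positive factor, $g'(t)=\sum_ic_i(i-t)e^{it/\tau^2}$ with $c_i>0$. By Rolle's theorem, this has at most $2k-1$ zeros counted with multiplicity. So $g\in\mathcal G_k$.

For $b\ge1/2$, the functions $t\mapsto b^{-1}K\{(t-a)/b\}$ are uniformly bounded and uniformly Lipschitz. We can therefore make $\sup_{|b|\ge1/2}|Q-Q_0|$ as small as we wish, and then $Q$ has a local maximizer near each of those found for $Q_0$. At these points, $g(l)$ and $g(r)$ tend to zero with $\tau$, while $\lambda$ stays bounded away from zero. They are nondegenerate by (A.3). Their reflections and the $k$ constants bring the total to $k^2$. ∎

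### Proof of Theorem 2.2

We fix the polynomial first and then find the density by convex separation. Choosing a signal to prescribe the derivatives of its smoothed version is an idea from Babaud et al. (1986). Here the signal must also have only two modes in the relevant interval.

The Hermite polynomial $\mathrm{He}_p$ has $p$ simple real zeros and the parity of $p$. By Sonin's argument (Szegő, 1975), the derivative of $\mathrm{He}_p^2+(\mathrm{He}_p')^2/p$ is $2u(\mathrm{He}_p')^2/p$. So the values of $|\mathrm{He}_p|$ at its critical points increase strictly with $|u|$. Two distinct critical points therefore share a value only when $p$ is even and they are mirror images.

Choose $T>0$ larger than the absolute value of every critical value. Put $P(u)=\mathrm{He}_p(u/\delta)$, with $\delta$ so small that the interval $\{|P|\le3T\}$ lies in an open subinterval of $(-1,1)$ on which $K$ is continuous and positive. Let $c_1<\cdots<c_{p-1}$ be the critical points of $P$, and put
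$$
\omega(t)=t(4T^2-t^2).
$$

**Lemma A.1.** *There is a smooth function $w>0$ such that $\psi=w\omega$ satisfies*
$$
\int Kz\,\psi(P)\,du=0,\qquad\int Kzz^T\psi'(P)\,du\prec0.
$$

*Proof.* Let $G(\psi)$ and $B(\psi)$ denote this vector and this matrix. When $p$ is even, the coordinates of $G$ that correspond to odd powers of $u$ vanish automatically, and we omit them.

Suppose the lemma is false. Then the convex cones $\{(G(w\omega),B(w\omega)):w>0\}$ and $\{(0,B):B\prec0\}$ are disjoint. Separating them gives a pair $(\nu,A)\ne(0,0)$ with $A\succeq0$ and
$$
\nu^TG(w\omega)+\operatorname{tr}\{AB(w\omega)\}\ge0
$$
for all smooth $w>0$. Replacing $w$ by $w+\varepsilon$ and letting $\varepsilon\to0$ extends this to $w\ge0$.

Let $\rho$ be the polynomial with coefficients $\nu$, and let $q=z^TAz$. Then $\deg\rho\le p$, $\deg q\le2p$ and $q\ge0$, and $q$ vanishes identically only if $A=0$. When $p$ is even, $\rho$ is even, and we replace $q$ by its even part, which changes no integral below. In all cases $(\rho,q)\ne(0,0)$ and
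$$
\int K\{\rho\,\chi(P)+q\,\chi'(P)\}\,du\ge0
$$
for every smooth $\chi$ with compact support in $\{\omega\ne0\}$ and $\chi\omega\ge0$.

The images under $P$ of the measures $qK\,du$ and $\rho K\,du$ have the integrable densities
$$
F(t)=\sum_{P(u)=t}\frac{q(u)K(u)}{|P'(u)|},\qquad L(t)=\sum_{P(u)=t}\frac{\rho(u)K(u)}{|P'(u)|}.
$$
In the sense of distributions, the last inequality says that
$$
F'\le L\ \text{ on }\{\omega>0\},\qquad F'\ge L\ \text{ on }\{\omega<0\}.\tag{A.5}
$$
We show that this forces $q=0$ and $\rho=0$.

*Step 1: $q$ vanishes at the critical points.* Each $P(c_j)$ lies in $\{\omega\ne0\}$. By (A.5), near $P(c_j)$ the function $F$ differs from a primitive of $L$ by a monotone function, so it is essentially bounded there. If $q(c_j)>0$, however, then $F(t)\to\infty$ as $t\to P(c_j)$ from one side. Hence $q(c_j)=0$. As $q\ge0$, these zeros are at least double. Therefore $q=q_0(P')^2$, where $q_0\ge0$ has degree at most two.

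*Step 2: $q=0$.* Otherwise $q_0$ has at most one real zero, so it is positive at $1$ or at $-1$. For even $p$, it is even and thus positive at both. For odd $p$, the two cases are exchanged by $(u,t)\mapsto(-u,-t)$. We may therefore assume $q_0(1)>0$.

Choose $0<u_0<1$ with $P(u_0)>3T$ and $q>0$ on $[u_0,1]$. For $t>P(u_0)$, the equation $P(u)=t$ has one solution $u>u_0$, together with its mirror image if $p$ is even. Hence $|L|\le CF$ on $(P(u_0),\infty)$ for some $C$. By (A.5), $e^{Ct}F(t)$ is nondecreasing on this interval. It is nonnegative and vanishes for $t>P(1)$, so it vanishes almost everywhere on the interval. Then $K=0$ almost everywhere on $(u_0,1)$, contrary to (C1).

*Step 3: $\rho=0$.* Now $F=0$, and (A.5) gives $\omega L\ge0$ almost everywhere. By continuity, this holds at every noncritical value in $[-3T,3T]$.

Suppose $\rho(c_j)\ne0$, and let $t\to P(c_j)$ from the side that $P$ covers near $c_j$. The terms of $L(t)$ from roots near $c_j$, and near $-c_j$ if $p$ is even, diverge with the sign of $\rho(c_j)$. All other terms stay bounded. Since $\omega(t)$ has the sign of $t$ on $(-2T,2T)$, we conclude that $\rho(c_j)P(c_j)\ge0$ for every $j$.

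Let $v<v'$ be the points to the right of all critical points with $P(v)=3T/2$ and $P(v')=5T/2$. Evaluating $\omega L$ at $P(\pm v)$ and $P(v')$ gives $\rho(\pm v)P(\pm v)\ge0$ and $\rho(v')\le0$. The signs of $P$ alternate along $-v,c_1,\ldots,c_{p-1},v$, and $P(v)>0$. Hence $\rho$ alternates weakly in sign at the $p+2$ points
$$
-v<c_1<\cdots<c_{p-1}<v<v'.
$$
Its divided difference at these points is zero, because $\deg\rho\le p$, and it is a sum of terms of one sign. So $\rho$ vanishes at all $p+2$ points, and $\rho=0$. This contradicts $(\rho,q)\ne(0,0)$. ∎

*Part (i).* Let $J$ be a compact interval with $P([-1,1])\cup[-2T,2T]$ in its interior. On $J$, let $g$ be a positive primitive of $\psi$. It has nondegenerate modes at $\pm2T$ and a nondegenerate minimum at zero. Extend it smoothly outside $J$, with $k-2$ further modes, nondegenerate critical points and normal tails, and normalize it.

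By Lemma A.1, the coefficient vector $\theta^*$ of $P$ is a nondegenerate spurious local maximizer of $Q$. If the highest mode is tied, we break the tie by a perturbation that is small in $C^2$. The maximizer persists by the implicit function theorem.

*Part (ii).* Start from the density in part (i), before any tie is broken, and put $B=\nabla^2Q(\theta^*)\prec0$. Let $c$ be the smallest nonnegative critical point of $P$, and set $t_*=P(c)$ and $\kappa=P''(c)/2\ne0$. For even $p$ we have $c=0$. In all cases, therefore, every other real root of $P-t_*$ is simple. Also $g'(t_*)\ne0$.

For a smooth compactly supported $\zeta\ge0$, define
$$
g_\tau(t)=g(t)+\tau^{3/2}\zeta\{(t-t_*)/\tau\}.
$$
The added term is supported within $O(\tau)$ of $t_*$, and its derivative is $O(\tau^{1/2})$. So $g_\tau$ has the same critical points as $g$ when $\tau$ is small. Let $Q_\tau$ be (2.2) for $g_\tau$. Uniformly over bounded $\xi$,
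$$
Q_\tau(\theta^*+\tau\xi)=Q(\theta^*)+\frac{\tau^2}2\xi^TB\xi+o(\tau^2)+\tau^{3/2}\int K(u)\,\zeta\Big\{\frac{P(u)-t_*}\tau+P_\xi(u)\Big\}du.
$$
The last integrand vanishes unless $|P(u)-t_*|\le C\tau$. Neighborhoods of the simple roots contribute $O(\tau)$ to the integral. On the remaining set, $u=c+\sqrt\tau\,s$ with $s$ bounded. This substitution gives, uniformly over bounded $\xi$,
$$
\tau^{-2}\{Q_\tau(\theta^*+\tau\xi)-Q(\theta^*)\}\longrightarrow\Phi(\xi)=\tfrac12\xi^TB\xi+K(c)\,Z\{P_\xi(c)\},\tag{A.6}
$$
where
$$
Z(x)=\int\zeta(x+\kappa s^2)\,ds=\int_{\kappa(y-x)>0}\frac{\zeta(y)}{|\kappa(y-x)|^{1/2}}\,dy.
$$

Let $\varphi$ be a smooth density supported in $[-1,1]$ with $\varphi(0)>0$, and take
$$
\zeta(y)=\sum_{i=1}^N\varepsilon^{-1}\varphi\{(y-i)/\varepsilon\},\qquad\varepsilon\le1/4.
$$
For $i=1,\ldots,N$, the two formulas for $Z$ give
$$
Z(i)\ge\varepsilon^{-1/2}\int\varphi(\kappa s^2)\,ds,\qquad Z(i\pm\tfrac12)\le2N|\kappa|^{-1/2}.
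$$
Consider the disjoint open sets
$$
O_i=\{\xi:|P_\xi(c)-i|<\tfrac12,\ \|\xi\|<M\},\qquad M>N.
$$
The set $O_i$ contains $\xi_i=(i,0,\ldots,0)^T$. On its two flat faces, $\Phi\le2NK(c)|\kappa|^{-1/2}$. Fix $\varepsilon$ so small that every $\Phi(\xi_i)$ exceeds this bound. Since $Z$ is bounded and $B\prec0$, we can then fix $M$ so large that $\Phi<0$ on $\|\xi\|=M$.

Each $O_i$ is now a trap for $\Phi$. By (A.6), the sets $\theta^*+\tau O_i$ are disjoint traps for $Q_\tau$ when $\tau$ is small. They are spurious because $P$ is not constant. Finally, normalize $g_\tau$ and break any tie for the highest mode by a sufficiently small perturbation. Neither operation destroys the traps. ∎

### Proof of Theorem 2.3

**Lemma A.2.** *Under (C1)–(C4), $Q_n$ and its first two derivatives converge in probability to $Q$ and its derivatives, uniformly on $\mathbb R^{p+1}$. In the same sense, $A_n(\theta)$ converges to $A(\theta)=\int Kzz^Tg(P_\theta)\,du$.*

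*Proof.* Every entry of these quantities has the form
$$
S_n(\theta)=\frac{(-1)^v}{nf(x_0)}\sum_{i=1}^nK_{h_1}(x_i-x_0)\,u_i^j\,\phi_{h_2}^{(v)}\{e_i(\theta)\},\qquad j\le2p,\quad v\le2.
$$
Writing $x=x_0+h_1u$ and integrating by parts,
$$
ES_n(\theta)=\iint K(u)u^j\frac{f(x)}{f(x_0)}\,\phi(s)\,g^{(v)}\{P_\theta(u)+m(x_0)-m(x)+h_2s\mid x\}\,ds\,du.
$$
By (C2), (C3) and the Lipschitz continuity of $g^{(v)}$, this converges to $\int Ku^jg^{(v)}(P_\theta)\,du$, uniformly in $\theta$.

For the stochastic part, consider the functions
$$
(x,y)\mapsto K(u)u^j\phi^{(v)}[\{y-m(x_0)-P_\theta(u)\}/h_2],\qquad\theta\in\mathbb R^{p+1}.
$$
They are uniformly bounded, and their second moments are at most $\sigma_n^2=Ch_1h_2$. The function $\phi^{(v)}$ has bounded variation, and its argument ranges over a vector space of dimension at most $p+2$. The class therefore has polynomial uniform covering numbers, with constants that do not depend on $n$ (Nolan and Pollard, 1987).

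For such a class, the expected supremum of the absolute difference between sample and population means is at most
$$
C\big[\sigma_n\{\log(1/\sigma_n)/n\}^{1/2}+\log(1/\sigma_n)/n\big]
$$
when $\sigma_n$ is small (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Dividing by $h_1h_2^{1+v}$ gives
$$
E\sup_\theta|S_n-ES_n|\le C\Big\{\Big(\frac{\log n}{nh_1h_2^{1+2v}}\Big)^{1/2}+\frac{\log n}{nh_1h_2^{1+v}}\Big\},
$$
which tends to zero by (C4). ∎

We next show that $\{Q\ge\eta\}$ is compact for each $\eta>0$. If $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|$ converges, then $|P_{\theta_j}(u)|\to\infty$ for all but finitely many $u$. Since $g$ is bounded and vanishes at infinity, $Q(\theta_j)\to0$, as required.

By passing to subsequences, we may assume that the convergence in Lemma A.2 is almost sure.

(i) The local maximizers in question eventually lie in $\{Q\ge\eta/2\}$. They satisfy $\nabla Q_n=0$ and $\nabla^2Q_n\preceq0$, so all their limit points lie in $\mathcal S$. On a small ball around a nondegenerate point of $\mathcal S$, the function $Q_n$ is eventually strictly concave and has an interior maximum. This gives the exact count.

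(ii) This follows from uniform convergence and the definition of a trap.

(iii) Choose $\eta'>0$ with $\sup_{\partial E}Q<\eta'<\eta$. By ascent and uniform convergence, for large $n$ every EM sequence started in $\{Q\ge\eta\}$ stays in the compact set $\{Q\ge\eta'\}$. This set has positive distance from $\partial E$. On it, $A(\theta)$ is uniformly positive definite, because $g>0$. By (2.3), every step then has length $O(h_2^2)$, so no step crosses $\partial E$. ∎

### Proof of Theorem 2.4

Shift the response so that $I=[1,k]$. Let $Q_0$ correspond to the uniform distribution on $\{1,\ldots,k\}$, as in Step 4 of the proof of Theorem 2.1. Choose the mixture so that $\sup_{|b|\ge1/2}|Q-Q_0|<0.005/k$.

For a line with range $[l,r]=[a-|b|,a+|b|]$, put $s=r-l$. Let $E$ be the closed set of lines whose range contains at least two integers. On $E$ we have $|b|\ge1/2$.

For a line in $\partial E$, the open interval $(l,r)$ contains at most one integer. If it contains none, then $Q_0=0$. If it contains $i$, then $l=i-1$ or $r=i+1$, and (A.1) gives
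$$
kQ_0\le\frac{6(s-1)}{s^3}\le\frac89.
$$

Now suppose $[l,r]\subset[1,k]$ and $s\ge4$, and let $\chi(t)=\{(t-l)(r-t)\}_+$. The function $\chi(t)+t^2=\max\{t^2,(l+r)t-lr\}$ is convex. On each interval $[i,i+1]$, the trapezoidal rule therefore underestimates the integral of $\chi$ by at most $1/6$. At most $s+2$ of these intervals meet $(l,r)$, and $\int\chi=s^3/6$. Hence
$$
kQ_0=\frac6{s^3}\sum_{i\in\mathbb Z}\chi(i)\ge1-\frac{s+2}{s^3}\ge\frac{29}{32}.
$$

Since $8/9+0.005<0.9<29/32-0.005$, Theorem 2.3(iii) applies with $\eta=0.9/k$. With probability tending to one, every run that starts with $s\ge4$ stays in $E$, so it keeps $|\beta_1|\ge1/(2h_1)$. A uniform start has $s<4$ with probability at most $8/(k-1)$. A union bound completes the proof. ∎

### Proof of Theorem 3.1

(i) Let $(a,b)$ be one of the $k^2$ nondegenerate maximizers in Theorem 2.1. Take $\mathbf a=(a,0,\ldots,0)^T$ and $\mathbf b=(b,0,\ldots,0)^T$. At this point,
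$$
\nabla Q^*=\nabla Q(a,b)\otimes E\mathbf x=0,\qquad\nabla^2Q^*=\nabla^2Q(a,b)\otimes E(\mathbf x\mathbf x^T)\prec0.
$$

(ii) The values $\mathbf x_{(1)},\ldots,\mathbf x_{(d)}$ form a basis. In the coordinates $a_j=\mathbf x_{(j)}^T\mathbf a$ and $b_j=\mathbf x_{(j)}^T\mathbf b$, we have $Q^*=\sum_j\pi_jQ(a_j,b_j)$, where $\pi_j>0$ are the design probabilities. The local maximizers of $Q^*$ are thus the $d$-tuples of local maximizers of $Q$, and Theorem 2.1 applies.

(iii) Let the second component of $\mathbf x$ take the values $v_1<\cdots<v_M$ with probabilities $\pi_j>0$. The point $v_2$ is a convex combination of the other $v_j$ with positive weights $\lambda_j$. Setting $\lambda_2=-1$ gives $\sum_j\lambda_j(1,v_j)=0$.

Choose $g\in\mathcal G_k$ to be linear on each $(v_j-\delta,v_j+\delta)$, with slopes equal to a common positive multiple of $\lambda_j/\pi_j$. This is possible for small $\delta$, with one mode between $v_1$ and $v_2$ and the others to the right of $v_M$.

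Let $\zeta$ be smooth and supported in $(-\delta,\delta)$, with strict local maximizers $a_1,\ldots,a_N$. Add $\varepsilon\sum_j\zeta(t-v_j)$ to $g$ and normalize. For small $\varepsilon>0$, the result remains in $\mathcal G_k$.

Near $\mathbf a=(a_i,1)^T$ and $\mathbf b=0$, the linear pieces contribute a constant to $Q^*$. The remainder is a positive multiple of
$$
\sum_j\pi_j\int K(u)\,\zeta\{(1,v_j)(\mathbf a+\mathbf bu)-v_j\}\,du,
$$
which has a strict local maximum at that point. Since $N$ is arbitrary, $N^*(k)=\infty$. ∎
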